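# Optimal Adversarial Composition for PAC Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC privacy answers adaptive queries about a persistent secret by calibrating Gaussian noise to the current posterior. Zhu, Sridhar and Devadas proved that the per-step mutual-information (MI) budgets of this mechanism add up, and the known attack guarantees are derived from the total $B$.

We show that this accounting is lossy and determine the optimal one for small per-step budgets. The mechanism and the hypotheses are unchanged. For every attack on a finite attribute of the secret, the worst-case success rate converges to the value of a control problem over continuous martingales. For membership inference and all other predicates, the extremal posterior is the Wright–Fisher diffusion at time $B$. We bound the distance to this limit and show that the leading error term is necessary.

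In the limit, membership inference succeeds with probability $\frac12+\sqrt{B/\pi}$ for small $B$, rather than $\frac12+\sqrt{B/2}$, and the guarantee is nontrivial for every $B$. We also prove bounds with explicit constants. For 128 candidate training sets and one million queries of budget $2^{-32}$, an adversary becomes 60% confident about a given record with probability below $10^{-9}$. The MI bound gives 1.2%.

## 1. Introduction

A prediction service answers a long stream of queries, each of which may depend on earlier answers. Probably approximately correct (PAC) privacy [2] protects such a service by limiting the mutual information between the secret training set and the outputs.

Zhu, Sridhar and Devadas [1] gave a composition theorem for this setting. If release $t$ has MI at most $b_t$ under the current posterior, then the transcript has MI at most $B=\sum_t b_t$. A one-shot inequality then converts $B$ into a bound on attack success. Later systems for databases, fine-tuning and text generation use this accounting [5, 6, 7], and to our knowledge it remains the best available.

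The number $B$ cannot be lowered: querying a fresh independent fair bit at each step leaks $b_t(1-O(b_t))$. But $B$ is an average, and it says little about how the leakage is distributed. It permits a balanced membership bit to be disclosed outright with probability $B/\log 2$, and it excludes nothing once $B\ge\log 2$. It also ignores two features of the mechanism: the noise is Gaussian, and the budget is spent in many small steps.

**Our Contributions.** We show that these two features make the posterior move almost continuously, and we derive the optimal composition theorem from this fact. Let $b$ be the largest per-step budget.

- For every attack on a finite attribute, we identify the exact worst-case success rate as $b\to0$ (Theorem 3.3). The upper bound holds for every noise calibration allowed in [1]. The lower bound uses the calibration implemented there.
- For predicates, the answer is the Wright–Fisher diffusion, simultaneously for all convex measures of leakage (Theorem 3.4). The error is a power of $b$ on a fixed finite secret space. In general there is also a term $B/\log(1/b)$, which cannot be removed (Proposition 3.5).
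- We prove two bounds with explicit constants (Theorems 4.1 and 4.2). At the main parameters of [1], the first allows 50% more queries at the same membership guarantee. The second lowers the bound on confident inference by seven orders of magnitude.

**Paper Organization.** Section 2 recalls the mechanism and its known guarantee. Section 3 presents the composition theorems, and Section 4 gives concrete guarantees. Section 5 discusses related work and Section 6 concludes. Full proofs are in Appendix A.

## 2. Background

Logarithms are natural. We write $\mathrm{Ent}$ for Shannon entropy, $\mathrm{kl}$ for binary KL divergence, $\Delta_k$ for the probability simplex on $[k]$, and $G$ for a standard normal variable. The letter $C$ denotes absolute constants.

### 2.1 PAC Privacy

A secret $S\sim P_S$ is drawn once from a standard Borel space $\mathcal S$. The adversary knows $P_S$ and the mechanism.

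**Theorem 2.1 (Posterior Advantage [2]).** *If an attack has optimal prior success rate $q_0$ and succeeds with probability $q\ge q_0$ after observing $R$, then $\mathrm{kl}(q\|q_0)\le I(S;R)$.*

**Definition 2.2 (Noise Calibration Function [1]).** A noise calibration function assigns to a distribution $P$, a query $M:\mathcal S\to\mathbb R^d$ and a budget $\beta>0$ a covariance $\Sigma(P,M,\beta)$ such that
$$I_{S\sim P}\big(S;\,M(S)+\mathcal N(0,\Sigma(P,M,\beta))\big)\le\beta .$$

The instance used in [1], which comes from [2, 3], is the *variance calibration*
$$\Sigma=\frac{\operatorname{tr}K^{1/2}}{2\beta}\,K^{1/2},\qquad K=\operatorname{Cov}_P(M(S)).$$
After centering and whitening on the range of $K$, its release is equivalent to
$$Y=h(S)+\mathcal N(0,I),\qquad \mathbb E_P\,h=0,\qquad \mathbb E_P|h|^2\le2\beta. \tag{1}$$

The *posterior-aware mechanism* [1, Algorithm 1] starts from $P_0=P_S$. At step $t$ the adversary picks a query $M_t$ that is independent of $S$ given the history $H_{t-1}=(M_j,R_j)_{j<t}$. The curator releases
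$$R_t=M_t(S)+\mathcal N\big(0,\Sigma(P_{t-1},M_t,b_t)\big)$$
and updates $P_{t-1}$ to the posterior $P_t=P_{S\mid H_t}$.

**Theorem 2.3 (Adversarial Composition [1]).** *The posterior-aware mechanism satisfies $I(S;H_T)\le\sum_{t=1}^T b_t$.*

### 2.2 Membership Inference Attacks

In a membership inference attack (MIA), the secret is a training set and the adversary guesses whether it contains a given record. In [1], $P_S$ is uniform on $m=128$ sets and each record belongs to half of them.

If $p_T$ is the final posterior probability of membership, the optimal attack succeeds with probability $\frac12+\mathbb E|p_T-\frac12|$. Theorems 2.1 and 2.3 bound this by the largest $q\le 1$ with $\mathrm{kl}(q\|\frac12)\le B$. For small $B$, this is $\frac12+(1+o(1))\sqrt{B/2}$.

## 3. Optimal Adversarial Composition

### 3.1 Setting

A *$(b,B)$-run* is an execution of the posterior-aware mechanism in which $0<b_t\le b\le\frac12$ and $\sum_{t\le T}b_t\le B$. The secret space, prior, calibration function, query dimensions and adversary are arbitrary. As in [5], the budget $b_t$ may depend on $(H_{t-1},M_t)$. We write $B_t=\sum_{j\le t}b_j$.

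An *attribute* is a function $Z$ of $S$ with values in $[k]$. Its prior is $p$, and its posterior given $H_t$ is $\pi_t\in\Delta_k$. An attack with success criterion $\rho(\hat z,Z)$ has optimal success rate $\mathbb E\phi(\pi_T)$, where
$$\phi(\pi)=\sup_{\hat z}\sum_z\pi^z\rho(\hat z,z).$$
On a finite secret space, $Z=S$ covers every attack. The $f$-information between $Z$ and $H_T$ is also of the form $\mathbb E\phi(\pi_T)$.

A *predicate* is an attribute $\mathbf 1_E(S)$. For a predicate we write $p=P_S(E)$ and $p_t=P_t(E)$.

Let $\mathcal G_t=\sigma(H_t,M_{t+1})$, with $\mathcal G_T=\sigma(H_T)$. Then $(\pi_t)$ is a $(\mathcal G_t)$-martingale, and data processing gives
$$\mathbb E[\mathrm{KL}(\pi_t\|\pi_{t-1})\mid\mathcal G_{t-1}]=\mathrm{Ent}(\pi_{t-1})-\mathbb E[\mathrm{Ent}(\pi_t)\mid\mathcal G_{t-1}]\le b_t. \tag{2}$$

### 3.2 Gaussian Releases Rarely Jump

Inequality (2) allows a constant-size jump of the posterior with probability of order $b_t$. Over a whole run, such jumps could use a constant fraction of the budget. We show that Gaussian noise rules this out.

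For finite $\mathcal S$, put $\Psi(P)=\sum_s\sqrt{P(s)}$.

**Lemma 3.1 (No Jumps).** *Let $S\sim P$ and $R=M(S)+\mathcal N(0,\Sigma)$, with $I(S;R)\le\beta\le\frac12$. Let $D$ be the total variation distance between the prior and the posterior of an attribute. Then*
$$\mathbb E\,(D-\beta^{1/4})_+\le C\beta^{21/20}+C\min\Big\{\frac{\beta}{\log(1/\beta)},\ \sqrt\beta\,\Delta\Big\},$$
*where $\Delta=\Psi(P)-\mathbb E\Psi(P_{S\mid R})\ge0$ if $\mathcal S$ is finite, and $\Delta=\infty$ otherwise.*

*Proof.* A secret whose answer is far from the others costs order $\log(1/\beta)$ in divergence, so such secrets are rare. The remaining secrets have likelihood ratios close to 1. The full proof is in Appendix A.1. ∎

Let $D_t=\frac12\|\pi_t-\pi_{t-1}\|_1$ and $m=|\mathcal S|\le\infty$. Apply the lemma conditionally on $\mathcal G_{t-1}$ and sum over $t$. The expectations of the terms $\Delta$ telescope and $\Psi\le\sqrt m$, so
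$$\sum_t\mathbb E\,(D_t-b^{1/4})_+\le CBb^{1/20}+C\min\Big\{\frac{B}{\log(1/b)},\ \sqrt{mb}\Big\}. \tag{3}$$

### 3.3 Arbitrary Attacks

**Definition 3.2 (Admissible Belief).** An admissible belief is a $\Delta_k$-valued martingale $(\pi(a))_{0\le a\le B}$ with *continuous paths* and $\pi(0)=p$, such that $\mathrm{Ent}(\pi(a))+a$ is a submartingale. For continuous $\phi:\Delta_k\to\mathbb R$, let
$$V_\phi(p,B)=\sup\mathbb E\,\phi(\pi(B)),$$
where the supremum is over admissible beliefs.

**Theorem 3.3 (Optimal Adversarial Composition).** *Fix $p\in\Delta_k$, $B>0$ and a continuous $\phi$. There is a function $\varepsilon(b)$, depending only on these data and tending to $0$ as $b\to0$, with the following properties.*

*(a) In every $(b,B)$-run, every attribute with prior $p$ satisfies*
$$\mathbb E\phi(\pi_T)\le V_\phi(p,B)+\varepsilon(b).$$

*(b) For every fixed sequence of budgets $b_t\le b$ with sum $B$, there is a run with the variance calibration, and an attribute with prior $p$, such that*
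$$\mathbb E\phi(\pi_T)\ge V_\phi(p,B)-\varepsilon(b).$$

*Proof.* By (2) and (3), every limit of posterior processes is admissible. Conversely, an adversary can steer the posterior along any admissible belief. The full proof is in Appendix A.2. ∎

**Remark.** The choice $\phi=\mathrm{KL}(\cdot\|p)$ gives $V_\phi\le B$, which is the conclusion of Theorem 2.3 for $Z$. Hence, for every attack, $V_\phi$ is at most the bound from Theorems 2.1 and 2.3. By part (b), no analysis of the mechanism can give a smaller limit.

### 3.4 Predicates

For predicates, the control problem has a single solution for all convex $\phi$. The *Wright–Fisher diffusion* is the $[0,1]$-valued martingale
$$dX_a=\sqrt{2X_a(1-X_a)}\,dW_a,\qquad X_0=p,$$
where $W$ is a Brownian motion.

**Theorem 3.4 (Wright–Fisher Composition).** *Let $\phi:[0,1]\to\mathbb R$ be convex and 1-Lipschitz.*

*(a) In every $(b,B)$-run, every predicate with prior $p$ satisfies*
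$$\mathbb E\phi(p_T)\le\mathbb E\phi(X_B)+C(1+B)\,b^{1/20}+C\min\Big\{\frac{B}{\log(1/b)},\ \sqrt{mb}\Big\}.$$

*(b) Suppose $\sum_t b_t=B$ and the variance calibration is used. The adversary that submits $M_t=\mathbf 1_E$ at every step attains*
$$\mathbb E\phi(p_T)\ge\mathbb E\phi(X_B)-C(1+B)\,b^{1/20}.$$

*Proof.* We compare each release with a Wright–Fisher step of duration $b_t$. Small moves are controlled by (2) and large moves by (3). The full proof is in Appendix A.3. ∎

By uniform approximation, $V_\phi(p,B)=\mathbb E\phi(X_B)$ for every continuous convex $\phi$ when $k=2$. In particular, the optimal limiting MIA bound for a balanced prior is
$$w(B):=\tfrac12+\mathbb E|X_B-\tfrac12|=1-\tfrac38e^{-2B}-\tfrac7{128}e^{-12B}-\tfrac{11}{512}e^{-30B}-\cdots. \tag{4}$$
The series is derived in Appendix A.3.

For small $B$, the variable $(X_B-\frac12)/\sqrt{B/2}$ is asymptotically standard normal and has second moment at most 1. Hence
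$$w(B)=\tfrac12+(1+o(1))\sqrt{B/\pi}.$$
A given small advantage therefore permits $\pi/2$ times as many queries as under Theorem 2.3. Moreover, $w(B)<1$ for every $B$.

The logarithmic error term reflects an actual attack.

**Proposition 3.5 (Necessity of the Error Term).** *Let $b$ be sufficiently small and $B=Tb\le1$. There is a run with the variance calibration and $b_t=b$, and a predicate with prior $\frac12$, such that*
$$\mathbb E(p_T-\tfrac34)_+\ge\frac{B}{200\log(1/b)},\qquad\text{whereas}\qquad\mathbb E(X_B-\tfrac34)_+\le e^{-1/(16B)}.$$

*Proof.* The adversary repeatedly asks for the predicate masked by a rare bit. The full proof is in Appendix A.4. ∎

When $B$ is of order $(\log(1/b))^{-1/2}$, both $e^{-1/(16B)}$ and $b^{1/20}$ are $o(B/\log(1/b))$. So the logarithmic term in Theorem 3.4(a) is sharp up to its constant.

## 4. Concrete Privacy Guarantees

The constant $C$ obtained in Section 3 is far too large for numerical use. We now prove explicit bounds for the variance calibration.

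### 4.1 Success Rate

**Theorem 4.1 (Explicit MIA Bound).** *In every $(b,B)$-run with the variance calibration, no adversary guesses a predicate of prior $\frac12$ with probability greater than*
$$\tfrac12+\sqrt{B/\pi}+0.484\,B .$$

*Proof.* We linearize the likelihood ratio and bound the remainder in $L^1$. The full proof is in Appendix A.5. ∎

**Table 1.** MIA success rate (%) after $T=10^6$ queries. The first two rows are guarantees at the stated $b$. The last row is the optimal limit for the same total budget.

| $b$ | $2^{-32}$ | $2^{-28}$ | $2^{-24}$ | $2^{-20}$ |
|---|---|---|---|---|
| Zhu et al. [1] | 51.08 | 54.31 | 67.09 | 100 |
| Theorem 4.1 | 50.88 | 53.63 | 66.66 | 100 |
| Limit $w(bT)$ | 50.86 | 53.44 | 63.64 | 94.43 |

At $b=2^{-32}$, Theorem 4.1 keeps MIA success below 51.08% for 1.5 million queries, compared with one million in [1].

### 4.2 Confident Inference

When the secret space is small compared with $1/B$, the Wright–Fisher bound holds up to an exponentially small error.

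**Theorem 4.2 (Tail Bound).** *Consider a $(b,B)$-run of $T$ steps with the variance calibration, where $P_S$ is uniform on $m$ points. For $\vartheta\in(0,1)$ and $z>0$, set*
$$\kappa=\sqrt{2mb/\vartheta},\qquad B'=Be^{\kappa z+\kappa^2+b},\qquad \delta=mTe^{-z^2/2}+m\exp\Big(-\frac{(1-\sqrt\vartheta)^2}{mB'}\Big).$$
*Then for every predicate, every continuous convex $\phi:[0,1]\to[0,1]$ and every $x>0$,*
$$\mathbb E\phi(p_T)\le\mathbb E\phi(X_{B'})+\delta,\qquad \Pr\Big[\max_t|p_t-p|\ge x\Big]\le2e^{-x^2/B'}+\delta .$$

*Proof.* We interpolate the releases in continuous time and stop the process when some candidate becomes too unlikely or some release is atypical. The full proof is in Appendix A.6. ∎

Take the main parameters of [1], namely $m=128$, $b=2^{-32}$ and $T=10^6$. With $\vartheta=0.01$ and $z=9$ we get $B'\le1.023B$ and $\delta<7\times10^{-10}$. This has two consequences for each record.

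- The posterior probability of membership ever leaves $(0.4,0.6)$ with probability below $10^{-9}$. The MI bound gives $B/\mathrm{kl}(0.6\|0.5)\approx1.2\%$.
- The laws of the transcript given membership and given non-membership are $(0.3,\,2\times10^{-9})$-indistinguishable. Indeed, in either direction the additive term is at most $2\Pr[|p_T-\frac12|\ge x]$, where $x=e^{0.3}/(1+e^{0.3})-\frac12>0.0744$. The MI bound alone gives no additive term below $B/\log2\approx3.4\times10^{-4}$, whatever the multiplicative parameter.

## 5. Related Work

**PAC Privacy.** Xiao and Devadas [2] introduced the framework, and Sridhar, Xiao and Devadas [3] developed its calibration. Xiao [4] gave an earlier composition bound for a persistent secret. The closest work to ours is [1], whose mechanism we analyze and which lists $f$-divergence accounting as a future direction.

The linear theorem of [1] is applied to databases in [7] and to text generation in [6]. Ertan et al. [5] use it with adaptive budgets, exact-MI calibration and general channels, and note that the resulting MIA bound is tight. This is consistent with our results, which require Gaussian noise and gain from small steps. Zhang and Vorobeychik [8] tighten the calibration of a single release. Our results in Section 3 apply to any such calibration that keeps the noise Gaussian.

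**Optimal Composition in Differential Privacy.** Our goal parallels the optimal composition theorem of Kairouz, Oh and Viswanath [9] and the central limit theorem of Dong, Roth and Su [10]. In those works, each step has a worst-case guarantee. Here each step is constrained only on average over the current posterior, and the limit is not a Gaussian shift.

**Belief Martingales.** Beliefs with a bounded rate of entropy reduction are studied in the economics of information acquisition [11, 12]. Definition 3.2 is the continuous-path version of that constraint. Convex comparison of diffusions is due to Hajek [13]. The spectral expansion of the Wright–Fisher diffusion is due to Kimura [14], and the derivative bounds we use go back to Ethier [15]. Backhoff and Zhang [16] show that this diffusion solves a different martingale optimization problem. Calmon, Polyanskiy and Wu [17] show that small MI through a Gaussian channel forces the input to concentrate, which is related to the first step in our proof of Lemma 3.1.

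## 6. Conclusion

We determined the optimal composition theorem for the posterior-aware Gaussian mechanism in the limit of small per-step budgets. For predicates it is given by the Wright–Fisher diffusion, and it yields stronger guarantees at deployed parameters with no change to the mechanism.

Three questions remain open. We have neither a closed form nor a convergence rate for attributes with $k\ge3$ values. Our explicit bounds help only for small $B$. Finally, we do not know the exact worst case at a fixed $b>0$.

## Appendix A. Deferred Full Proofs

Write $\gamma_x=\mathcal N(x,I)$. For an observation $Y=h(S)+\mathcal N(0,I)$ with $S\sim P$, put
$$\ell_s(y)=e^{h(s)\cdot y-|h(s)|^2/2},\qquad g(y)=\int\ell_s(y)\,P(ds).$$
The law of $Y$ is $\nu=g\,\gamma_0$, and the posterior has density $\ell_s(Y)/g(Y)$ with respect to $P$.

### A.1 Proof of Lemma 3.1

Let $\lambda=\frac1{72}\log(1/\beta)$. We may assume $\lambda\ge9$, since otherwise $\beta$ is bounded below and the claim follows from $D\le1$. Suppose first that $\Sigma$ is invertible, and whiten the release.

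**Centering.** Since $\mathbb E\,\mathrm{KL}(\gamma_{h(S)}\|\nu)=I(S;Y)\le\beta$, some $s_0$ has $\mathrm{KL}(\gamma_{h(s_0)}\|\nu)\le\beta$. Translate so that $h(s_0)=0$. Call $s$ *heavy* if $|h(s)|^2>\lambda$ and *light* otherwise. Let $\eta=P(\text{heavy})$.

The squared Hellinger distance $\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$ is at most $\mathrm{KL}(\mu\|\mu')$. Between $\gamma_x$ and $\gamma_0$ it equals $2(1-e^{-|x|^2/8})$. The triangle inequality through $\nu$ therefore gives $\mathbb E(1-e^{-|h|^2/8})\le2\beta$. By concavity, $1-e^{-r/8}\ge r/(2\lambda)$ for $0\le r\le\lambda$. Hence
$$\mathbb E\big[|h|^2\mathbf 1_{\rm light}\big]\le4\lambda\beta. \tag{5}$$

**Heavy secrets.** Let $s$ be heavy, $x=h(s)$ and $F=\{y:y\cdot x\ge|x|^2\}$. Then $\gamma_x(F)=\frac12$. By Pinsker's inequality,
$$\nu(F)\le\gamma_0(F)+\sqrt{\beta/2}\le2e^{-\lambda/2}.$$
Consequently
$$\mathrm{KL}(\gamma_x\|\nu)\ge\tfrac12\log\frac1{\nu(F)}-\log2\ge\frac\lambda4-\tfrac32\log2\ge\frac\lambda8 .$$
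Averaging over $S$ gives $\eta\le8\beta/\lambda$.

Now suppose $\mathcal S$ is finite. Bayes' rule gives $\mathbb E\sqrt{P_{S\mid Y}(s)}=\sqrt{P(s)}\,A_s$, where $A_s=\int\sqrt{d\gamma_{h(s)}\,d\nu}\le1$. For heavy $s$, Cauchy–Schwarz on $F$ and on its complement gives
$$A_s\le\sqrt{\nu(F)/2}+\sqrt{1/2}<0.9 .$$
Thus $\Delta\ge0.1\sum_{s\ \rm heavy}\sqrt{P(s)}\ge0.1\sqrt\eta$. Since $\eta\le\beta$, we obtain $\eta\le10\sqrt\beta\,\Delta$.

**Light secrets.** For $r\ge0$,
$$\big\|\partial_re^{rG-r^2/2}\big\|_4=e^{3r^2/2}\,\|G+3r\|_4\le3e^{3r^2}.$$
So $\|\ell_s-1\|_{L^4(\gamma_0)}\le3e^{3\lambda}|h(s)|$ for light $s$.

Let $U=\int|\ell_s-1|\,P(ds)$, and split it as $U_{\rm light}+U_{\rm heavy}$. Minkowski's inequality and (5) give
$$\|U_{\rm light}\|_{L^4(\gamma_0)}\le6e^{3\lambda}\sqrt{\lambda\beta}.$$
Also $\mathbb E_{\gamma_0}U_{\rm heavy}\le2\eta$.

**Conclusion.** Put $\theta=\beta^{1/4}$. The distance $D$ is at most the distance between the prior and the posterior of $S$ itself. Since $|g-1|\le U$, we have
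$$gD\le\tfrac12\int|\ell_s-g|\,dP\le U,\qquad \theta g\ge\theta-U .$$
Using $(u-\theta)_+\le u^4/\theta^3$ for $u\ge0$,
$$\mathbb E(D-\theta)_+\le\mathbb E_{\gamma_0}(2U-\theta)_+\le4\eta+\frac{16\,\mathbb E_{\gamma_0}U_{\rm light}^4}{\theta^3}\le4\eta+C\lambda^2\beta^{13/12}.$$
The last term is at most $C\beta^{21/20}$. The two bounds on $\eta$ finish the invertible case.

If $\Sigma$ is singular, apply this case to $R+W_{1/n}$, where $W$ is an independent Brownian motion. The MI is still at most $\beta$. The posterior given $R+W_{1/n}$ equals the posterior given $(R+W_{1/j})_{j\le n}$. By martingale convergence, it tends almost surely to the posterior given $R$. Both sides of the inequality then converge by bounded convergence. ∎

### A.2 Proof of Theorem 3.3

**Part (a).** Take any sequence of runs with $b\to0$. It suffices to show that every subsequence has a further subsequence along which $\pi_T$ converges in law to the endpoint of an admissible belief.

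For $a\ge0$, let $\tau(a)=\max\{t\le T:B_t\le a\}$. This is a $(\mathcal G_t)$-stopping time, because $b_{t+1}$ is $\mathcal G_t$-measurable. Put $\pi(a)=\pi_{\tau(a)}$ and $\mathcal F_a=\mathcal G_{\tau(a)}$. Then $\pi(\cdot)$ is a martingale with $\pi(0)=p$ and $\pi(B)=\pi_T$.

For $a<a'$ we have $B_{\tau(a')}-B_{\tau(a)}\le a'-a+b$. By (2), optional stopping and Pinsker's inequality,
$$\mathbb E[\mathrm{Ent}(\pi(a))-\mathrm{Ent}(\pi(a'))\mid\mathcal F_a]\le a'-a+b, \tag{6}$$
$$\mathbb E\big[|\pi(a')-\pi(a)|^2\mid\mathcal F_a\big]\le2(a'-a+b).$$
The second inequality gives tightness in Skorokhod space by Kurtz's criterion [18, Theorem 3.8.6].

By (3) and Markov's inequality, $\max_tD_t\to0$ in probability. Every limit process therefore has continuous paths [18, Theorem 3.10.2], and the finite-dimensional distributions converge along the subsequence.

The martingale property and (6) can be tested against bounded continuous nonnegative functions of finitely many past values. Since $\mathrm{Ent}$ is bounded and continuous, both pass to the limit. The limit is admissible.

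**Part (b).** Discarding null coordinates, assume all $p^i>0$. Fix an admissible belief $\pi(\cdot)$ and $\alpha\in(0,1)$. Put
$$q(a)=(1-\alpha)\pi(a)+\alpha p,\qquad \mu=\tfrac\alpha2\min_ip^i ,$$
so that $q^i\ge2\mu$. We construct adversaries whose final posterior approximates $q(B)$ in law. Letting $\alpha\to0$ and taking the supremum over $\pi(\cdot)$ then proves the claim.

*Step 1: a stochastic integral.* For a martingale, the expected entropy drop over an interval equals the expected KL divergence between its endpoints. Joint convexity of KL thus shows that $\mathrm{Ent}(q(a))+(1-\alpha)a$ is a submartingale. Itô's formula gives
$$\sum_i \frac{d\langle q^i\rangle}{q^i}\le2(1-\alpha)\,da .$$
On an extension of the probability space, we may therefore write $q=p+\int\sigma\,dW$ [19, Theorem 3.4.2]. Here $W$ is a $k$-dimensional Brownian motion. The rows $\sigma^i$ of the matrix $\sigma$ sum to zero and satisfy $\sum_i|\sigma^i|^2/q^i\le2(1-\alpha)$.

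*Step 2: discretization.* For $\omega>0$, let
$$\bar\sigma(a)=\frac1\omega\int_{(a-\omega)_+}^a\sigma(u)\,du .$$
This process is bounded, adapted and continuous, and it converges to $\sigma$ in $L^2$ as $\omega\to0$. Put
$$\sigma_t=\bar\sigma(B_{t-1}),\qquad G_t=\frac{W(B_t)-W(B_{t-1})}{\sqrt{b_t}} .$$
Let $\mathbb Q$ be the law of $(\sigma_t,G_t)_{t\le T}$.

For any sequence $(\sigma_t,y_t)_{t\le T}$, define $x_t=p+\sum_{j\le t}\sqrt{b_j}\,\sigma_jy_j$. Call the sequence *good* if, for all $t$,
$$\min_ix^i_{t-1}\ge\mu\qquad\text{and}\qquad\sum_i\frac{|\sigma^i_t|^2}{x^i_{t-1}}\le2-\alpha .$$

Take $y_t=G_t$, let $b\to0$ and then $\omega\to0$. Doob's inequality gives $\max_t|x_t-q(B_t)|\to0$ in probability. By convexity,
$$\sum_i\frac{|\bar\sigma^i(a)|^2}{q^i(a)}\le2(1-\alpha)\max_{i,\ |a'-a|\le\omega}\frac{q^i(a')}{q^i(a)} .$$
Since $q$ is uniformly continuous, the sequence is good with probability tending to 1.

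*Step 3: the adversary.* Let $S=(Z,\xi_1,\dots,\xi_T)$, where $Z\sim p$ and the $\xi_t$ are independent fair signs. The adversary generates a sequence $(\sigma_t,Y_t)$ as follows.

At step $t$ it samples $\sigma_t$ from its conditional law under $\mathbb Q$, evaluated at the past values $(\sigma_j,Y_j)_{j<t}$. If $\min_i\pi^i_{t-1}\ge\mu/2$ and $\sum_i|\sigma_t^i|^2/\pi^i_{t-1}\le2$, it sets
$$h_t(i)=\sqrt{b_t}\,\sigma^i_t/\pi^i_{t-1}.$$
Otherwise it *defaults* to $h_t=0$. In both cases $h_t(Z)$ has posterior mean zero and posterior second moment at most $2b_t$.

The adversary then picks $c\ge0$ so that the posterior covariance $Q$ of $\tilde h=(h_t(Z),c\,\xi_t)$ has trace $2b_t$, and submits $M_t=Q^{1/2}\tilde h$. This query has covariance $Q^2$, so the variance calibration returns $\Sigma=Q$. The release is therefore equivalent to $\tilde h+\mathcal N(0,I)$. On the kernel of $Q$, where $\tilde h$ vanishes, the adversary supplies the noise itself.

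The first $k$ coordinates are $Y_t=h_t(Z)+\mathcal N(0,I)$. The last coordinate concerns only $\xi_t$. So the posterior remains a product, and $\pi_t$ is the Bayes update of $\pi_{t-1}$ by $Y_t$.

*Step 4: analysis.* Let $\mathbb P$ be the law of $(\sigma_t,Y_t)_{t\le T}$. Implied constants below depend only on $p$ and $\alpha$.

We have $|h_t(i)|=O(\sqrt{b_t})$ and $\sum_i\pi^i_{t-1}h_t(i)=0$. Hence the conditional law of $Y_t$ has $\chi^2$-divergence
$$\sum_{i,j}\pi^i_{t-1}\pi^j_{t-1}\big(e^{h_t(i)\cdot h_t(j)}-1\big)=O(b_t^2)$$
from $\gamma_0$. The chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb Q)=O(Bb)$. So under $\mathbb P$ as well, the sequence is good with probability tending to 1, and $x_T$ converges in law to $q(B)$.

Bayes' rule applies the softmax map, which has bounded second derivatives, to the scores $\log\pi^i_{t-1}+h_t(i)\cdot Y_t-|h_t(i)|^2/2$. Therefore
$$\pi^i_t-\pi^i_{t-1}=\pi^i_{t-1}\,h_t(i)\cdot Y_t+e^i_t,\qquad|e_t|=O\big(b_t(1+|Y_t|^2)\big).$$
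Under $\mathbb P$, both $\pi_t-\pi_{t-1}$ and $Y_t$ have conditional mean zero. So the $e_t$ are martingale differences, and Doob's inequality gives
$$\mathbb E\max_t\Big|\sum_{j\le t}e_j\Big|^2=O(Bb).$$

Suppose the sequence is good and this maximum is sufficiently small in terms of $\mu$ and $\alpha$. By induction on $t$, the adversary never defaults and $\pi_t=x_t+\sum_{j\le t}e_j$. Thus $\pi_T$ converges in law to $q(B)$ as $b\to0$ and then $\omega\to0$. ∎

### A.3 Proof of Theorem 3.4

**The value function.** Let $\mathcal L=x(1-x)\partial_x^2$. This operator does not raise the degree of a polynomial. So for a polynomial $f$, the function $v(\cdot,\tau)=e^{\tau\mathcal L}f$ is a polynomial, and Itô's formula gives $v(p,\tau)=\mathbb Ef(X_\tau)$.

The derivative $u=\partial_x^jv$ solves
$$\partial_\tau u=x(1-x)u''+j(1-2x)u'-j(j-1)u .$$
At a maximum of $u(\cdot,\tau)$ over $[0,1]$, including one at an endpoint, the first two terms on the right are nonpositive. At a minimum they are nonnegative. By the maximum principle, $\|\partial_x^jv\|_\infty\le\|f^{(j)}\|_\infty$, and $v(\cdot,\tau)$ is convex whenever $f$ is.

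Take $f$ to be the Bernstein polynomial of $\phi$ of degree $n=\lceil b^{-1/10}\rceil$. It is convex and satisfies
$$\|f-\phi\|_\infty\le\frac1{2\sqrt n},\qquad\|f^{(j)}\|_\infty\le(2n)^{j-1}\quad(j\ge1).$$
Put $\Gamma=\mathcal Lv=\partial_\tau v\ge0$. Then $\|\partial_x\Gamma\|_\infty\le3n^2$ and $\|\partial_\tau\Gamma\|_\infty\le4n^3$. In particular,
$$|v(x,\tau+\beta)-v(x,\tau)-\beta\,\Gamma(x,\tau)|\le2n^3\beta^2. \tag{7}$$

**Part (a).** Let $\theta=b^{1/4}$. Fix $\tau$ and drop it from the notation. For $x\in(0,1)$ and $y\in[0,1]$, Taylor's formula gives
$$v(y)-v(x)-v'(x)(y-x)=\int_x^y(y-r)\,v''(r)\,dr,\qquad \mathrm{kl}(y\|x)=\int_x^y\frac{y-r}{r(1-r)}\,dr .$$

Where $|r-x|\le\theta$, we have $v''(r)\le(\Gamma(x)+3n^2\theta)/(r(1-r))$. On the rest of the range of integration, we have $|y-r|\le(|y-x|-\theta)_+$, and also $\int_0^1v''\le2$. Hence
$$v(y)\le v(x)+v'(x)(y-x)+(\Gamma(x)+3n^2\theta)\,\mathrm{kl}(y\|x)+2(|y-x|-\theta)_+ .$$

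Apply this with $x=p_{t-1}$, $y=p_t$ and $\tau=B-B_t$. By (2) and (7),
$$\mathbb E[v(p_t,B-B_t)\mid\mathcal G_{t-1}]\le v(p_{t-1},B-B_{t-1})+b_t(3n^2\theta+2n^3b)+2\,\mathbb E[(D_t-\theta)_+\mid\mathcal G_{t-1}].$$
If $p_{t-1}\in\{0,1\}$, then $p_t=p_{t-1}$ and this inequality is trivial.

Now sum over $t$ and apply (3). Since $\Gamma\ge0$, we have $v(\cdot,B-B_T)\ge f$. Finally, $n^2\theta$, $n^3b$ and $\|f-\phi\|_\infty$ are all $O(b^{1/20})$. This proves (a).

**Part (b).** Condition on the past, and write $x=p_{t-1}$, $x'=p_t$, $\beta=b_t$ and $r=x(1-x)$. We claim that for each $\tau$,
$$\mathbb Ev(x')\ge v(x)+\beta\,\Gamma(x)-Cn^2\beta^{3/2}. \tag{8}$$

If $r\le\beta$, then $\beta\Gamma(x)\le2n\beta^2$, and (8) follows from Jensen's inequality.

Otherwise the release is equivalent to $Y=c\,\mathbf 1_E+G$ with $c^2=2\beta/r\le2$. With $\Lambda=cY-c^2/2$, Bayes' rule gives $|x'-x|\le r(e^{|\Lambda|}-1)$. Hence
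$$\mathbb E|x'-x|^3\le C(rc)^3\le C\beta^{3/2}.$$
Also,
$$\operatorname{Var}(x')\ge\frac{\operatorname{Cov}(\mathbf 1_E,Y)^2}{\operatorname{Var}Y}=\frac{2\beta r}{1+2\beta}.$$
A third-order Taylor expansion of $v$ gives (8). Combining (8) with (7) and summing over $t$ proves (b). ∎

**Derivation of (4).** In the coordinate $\zeta=2x-1$, the generator is $(1-\zeta^2)\partial_\zeta^2$. Its eigenfunctions vanishing at $\pm1$ are $e_j=(1-\zeta^2)\mathsf P_j'$ for $j\ge1$, where $\mathsf P_j$ is the Legendre polynomial [14]. They have eigenvalues $-j(j+1)$. They form an orthogonal basis for the weight $1/(1-\zeta^2)$, with squared norms $2j(j+1)/(2j+1)$.

Integrating by parts twice shows that the inner product of $(1-|\zeta|)/2$ with $e_j$ is $e_j(0)/(j(j+1))$. Therefore
$$1-w(B)=\sum_{j\text{ odd}}\frac{(2j+1)\,\mathsf P_j'(0)^2}{2j^2(j+1)^2}\,e^{-j(j+1)B}.$$

### A.4 Proof of Proposition 3.5

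Let $L=\log(1/b)$ and $\eta=b/(8L)$. Take $S=(Z,\xi_1,\dots,\xi_T)$ with independent coordinates, where $Z$ is a fair bit and $\xi_t\sim\mathrm{Bernoulli}(\eta)$. The predicate is $Z$, and the queries are $M_t=Z\xi_t$.

The bit $\xi_t$ is independent of the past, so $M_t$ has posterior variance at most $\eta$. The noise variance is thus at most $\eta/(2b)=1/(16L)$. The noise reaches $\frac12$ in a given direction with probability at most $e^{-2L}=b^2$.

Let $F$ be the event that some $R_t>\frac12$. For small $b$,
$$\Pr[F\mid Z=0]\le Tb^2=Bb,\qquad\Pr[F\mid Z=1]\ge(1-b^2)(1-e^{-\eta T})\ge\frac B{20L}.$$
Since $F$ is determined by the transcript,
$$\mathbb E(p_T-\tfrac34)_+\ge\mathbb E\big[(Z-\tfrac34)\mathbf 1_F\big]\ge\frac B{160L}-\frac{3Bb}8\ge\frac B{200L}.$$

On the other hand, $\langle X\rangle_B\le B/2$. The exponential martingale inequality gives $\Pr[X_B\ge\frac34]\le e^{-1/(16B)}$. ∎

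### A.5 Proof of Theorem 4.1

Consider one release in the form (1), with prior $x=P(E)$ and posterior $x'$. Write
$$\ell_s(y)=1+h(s)\cdot y+r_s(y).$$
The remainder $r_s$ has mean zero under $\gamma_0$. For every $u$,
$$\big\|\partial_u^2e^{uG-u^2/2}\big\|_1=\mathbb E|G^2-1|=4/\sqrt{2\pi e}<0.968 .$$
Taylor's formula thus gives $\mathbb E_{\gamma_0}|r_s|\le0.484\,|h(s)|^2$.

Put $\bar r_1=\int_Er_s\,dP$, $\bar r_0=\int_{E^c}r_s\,dP$ and $c=\mathbb E_P[\mathbf 1_Eh]$. Since $\mathbb E_Ph=0$,
$$gx'=x+c\cdot y+\bar r_1,\qquad g(1-x')=1-x-c\cdot y+\bar r_0 .$$
Moreover,
$$\mathbb E_{\gamma_0}(|\bar r_0|+|\bar r_1|)\le0.968\beta,\qquad|c|^2\le2\beta x(1-x)\le\beta/2,$$
where the second bound is Cauchy–Schwarz.

Let $v:\mathbb R\to\mathbb R$ be convex and 1-Lipschitz, with $v(0)=v(1)$. Let $l$ be a supporting line of $v$ at $x'\in[0,1]$. Then
$$g\,v(x')=l(1)\,gx'+l(0)\,g(1-x')\le v(x+c\cdot y)+l(1)\bar r_1+l(0)\bar r_0 .$$

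We have $l(1)\le v(1)$ and $l(1)\ge v(x')-(1-x')\ge v(0)-1$. The same bounds hold for $l(0)$ by symmetry. So both values lie in a fixed interval of length 1. As $\bar r_0$ and $\bar r_1$ have mean zero, we may subtract the midpoint of that interval. Integrating against $\gamma_0$ and using the convexity of $v$ gives
$$\mathbb Ev(x')\le\mathbb Ev\big(x+\sqrt{\beta/2}\,G\big)+0.484\,\beta .$$

Apply this at step $t$ to $v(\cdot,B-B_t)$, where $v(x,\tau)=\mathbb E|x-\frac12+\sqrt{\tau/2}\,G|$. We obtain
$$\mathbb E[v(p_t,B-B_t)\mid\mathcal G_{t-1}]\le v(p_{t-1},B-B_{t-1})+0.484\,b_t .$$
Summing over $t$ gives
$$\mathbb E|p_T-\tfrac12|\le v(\tfrac12,B)+0.484B=\sqrt{B/\pi}+0.484B .$$
∎

### A.6 Proof of Theorem 4.2

**Interpolation.** Realize each release (1) as the endpoint of the path $Y_u=u\,h(S)+W_u$, $0\le u\le1$. The endpoint is sufficient for $S$, so conditioning on the paths does not change the posteriors at the ends of steps. Concatenating the steps gives a continuous posterior process $(P_u)_{0\le u\le T}$.

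For each $F\subseteq\mathcal S$, the filtering equation [20, Chapter 8] reads
$$dP_u(F)=\operatorname{Cov}_{P_u}(\mathbf 1_F,h)\cdot d\hat W_u ,$$
where $\hat W$ is a Brownian motion in the observation filtration. Define $A$ by $A_0=0$ and $dA_u=\frac12\mathbb E_{P_u}|h|^2\,du$. Cauchy–Schwarz gives
$$d\langle P(F)\rangle_u\le2P_u(F)(1-P_u(F))\,dA_u. \tag{9}$$

**Stopping.** Let $\zeta$ be the first time at which, for some $s$, either

1. $P_u(s)\le\vartheta/m$, or
2. the path of the current step satisfies $h(s)\cdot Y_u\ge\kappa z+\kappa^2$.

Set $\zeta=T$ if neither occurs.

Consider a step $t$ that begins before $\zeta$. Then $P_{t-1}(s)>\vartheta/m$ for all $s$, so (1) gives $|h(s)|\le\kappa$. Within the step,
$$P_u(s)\propto P_{t-1}(s)\,e^{h(s)\cdot Y_u-u|h(s)|^2/2}.$$
By Jensen's inequality and (1), the normalizing constant is at least $e^{-b}$. Up to time $\zeta$ we therefore have $P_u(s)\le P_{t-1}(s)\,B'/B$. It follows that $dA_u\le b_t(B'/B)\,du$, and so $A_\zeta\le B'$.

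**Probability of stopping.** In such a step, $h(s)\cdot Y_u\le\kappa^2+h(s)\cdot W_u$. The Gaussian maximal inequality and a union bound show that condition 2 stops the process with probability at most $mTe^{-z^2/2}$.

For condition 1, let $c=B'/(1-\sqrt\vartheta)$. By (9) and Itô's formula, $\exp(-P_u(s)/(c-A_u))$ is a supermartingale up to time $\zeta$. Optional stopping gives
$$\Pr[P_\zeta(s)\le\vartheta/m]\le\exp\Big(-\frac1{mc}+\frac{\vartheta}{m(c-B')}\Big)=\exp\Big(-\frac{(1-\sqrt\vartheta)^2}{mB'}\Big).$$
Summing over $s$, the process is stopped with probability at most $\delta$.

**Conclusion.** Let $f$ be a convex polynomial and $v=e^{\tau\mathcal L}f$, as in Appendix A.3. By (9) and the convexity of $v$, the process $v(P_u(E),B'-A_u)$ is a supermartingale up to time $\zeta$. Since $v\ge f$, we get
$$\mathbb Ef(P_\zeta(E))\le\mathbb Ef(X_{B'}).$$
Bernstein approximation extends this inequality to $\phi$. As $P_\zeta(E)=p_T$ outside an event of probability at most $\delta$, the first claim follows.

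Finally, (9) gives $\langle P(E)\rangle_\zeta\le B'/2$. The exponential martingale inequality then gives the second claim. ∎
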